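# Default Probabilities, Lifted Inference, and P-log: A Deterministic FPTAS for Tight Two-Variable Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

P-log is a probabilistic extension of answer set programs in which the candidates for a random choice may depend on the possible world. Its translation into $\mathrm{LP}^{\mathrm{MLN}}$ uses a separate weight for each number of candidates, which puts it outside the scope of the polynomial-time lifted inference algorithms for Markov Logic. This paper shows that lifted inference is nevertheless possible with a relative error guarantee. For every fixed tight two-variable P-log program with rational probabilities, the probability of a fixed two-variable query over $n$ objects can be computed deterministically, to relative error $\varepsilon$, in time $n^{O(1)}(1/\varepsilon)^{o(1)}$. Any number of observations and actions on single objects is allowed. The algorithm applies more generally to two-variable weighted model counting with weights that are sufficiently regular functions of neighbor counts. Unless $\mathrm{E}=\mathrm{NE}$, the result does not extend to MAP inference, to exact inference, to non-tight programs, or to three variables.

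## 1 Introduction

P-log (Baral, Gelfond, and Rushton 2009) combines answer set programs with random selections. The candidates for a selection can be defined by rules, and the probability that is not explicitly assigned is divided equally among the remaining candidates. These *default probabilities* let new information change the probabilistic model itself, as it does in the Monty Hall problem.

Lee and Yang (2017) translated P-log into $\mathrm{LP}^{\mathrm{MLN}}$ (Lee and Wang 2016), and from there into programs with weak constraints. One of their aims was to carry computational results from one of these languages to another. The system plingo implements this route by grounding (Hahn et al. 2022).

A central computational result for Markov Logic is that grounding can be avoided. For a fixed theory with two variables, inference takes time polynomial in the number of objects (Van den Broeck 2011). This remains true for tight ProbLog programs (Van den Broeck, Meert, and Darwiche 2014), and with functionality constraints and counting quantifiers (Kuusisto and Lutz 2018; Kuželka 2021). Does it carry over to P-log?

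The translation of Lee and Yang shows where the difficulty lies. It contains a soft rule of weight $\ln(1/m)$ for each possible number $m$ of default candidates. When every object selects one of its neighbors in a random relation, the weight of a world is a product of reciprocal degrees. The lifted algorithms rely on distinct pairs of objects being independent once the unary atoms are fixed, and this product destroys that independence.

In the first part of this paper we give a deterministic fully polynomial-time approximation scheme (FPTAS) for every fixed tight two-variable P-log program with rational probabilities (Theorem 2). Programs may use dynamic ranges, assigned and default probabilities, random functions on the domain, and recursion through negation. Evidence must concern single objects, but the error is relative, so the evidence and the query may be exponentially unlikely. The result follows from an FPTAS for weighted model counting with degree-dependent weights (Theorem 1).

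To our knowledge, no polynomial-time relative error guarantee was known for such models. The approximate counter of van Bremen and Kuželka (2020) calls a propositional model counter. Convergence laws for aggregation functions (Koponen and Weitkämper 2021) concern limits of probabilities and give no relative error for rare events.

We use the Taylor interpolation method of Barvinok (2016). That method normally needs weak interactions and takes quasi-polynomial time, which Patel and Regts (2017) made polynomial for graphs of bounded degree. Here every pair of objects interacts, hard constraints are present, and no parameter is assumed small. The two new ingredients are a bound on all derivatives that is independent of the domain size (Proposition 4) and a lifted algorithm for the Taylor coefficients (Proposition 5).

In the second part we delimit the result, using a grid construction of Kuang et al. (2025). In particular, MAP inference, the task that Lee and Yang reduce to weak constraints, has no FPTAS for tight two-variable programs unless $\mathrm{E}=\mathrm{NE}$. For these programs it is thus harder to approximate than marginal inference. All proofs are in the appendix.

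## 2 Preliminaries

### 2.1 Review: P-log

We use the semantics of Lee and Yang (2017). Atoms have the form $c(\vec u)=v$, and $c(\vec u)$ is called an attribute. A ground program $\Pi$ consists of normal rules, observations, actions $Do(c(\vec u)=v)$, random selection rules

$$[r]\ \ random(c(\vec u):\{y:p(y)\})\leftarrow Body,$$

and pr-atoms $pr_r(c(\vec u)=v\mid Cond)=q$. Constraints are expressed by normal rules in the usual way.

The *possible worlds* are the stable models of a program $\tau(\Pi)$. It contains the normal rules and states the following.

- An attribute has at most one value.
- Every observation holds.
- An action derives its atom and marks its attribute as intervened.
- A selection rule is *active* if its body holds and its attribute is not intervened. An active rule derives the disjunction of all values of the attribute. A constraint requires the value $v$ to be a *candidate*, that is, to satisfy $p(v)$.

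As usual, we assume that in each possible world at most one selection rule per attribute has a true body, and at most one of its pr-atoms per value has a true condition. A candidate with such a pr-atom is *assigned*.

Each active selection rule contributes one factor to the unnormalized probability $\hat\mu(W)$ of a world $W$. If the selected value is assigned, the factor is its assigned probability. Otherwise it is

$$\frac{\max(0,\ 1-\text{sum of the probabilities of the assigned candidates})}{\text{number of unassigned candidates}}. \tag{1}$$

The program is *consistent* if some world has $\hat\mu(W)>0$. In that case normalizing $\hat\mu$ gives the probability measure $\mu$.

### 2.2 Two-Variable Programs

A *two-variable program* is a finite set of schematic normal rules, selection rules and pr-atoms. Its only variables are $x$ and $y$, which range over a domain $\Delta$. It names no objects, may use equality, and has rational probabilities. Each constant is either

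- *finite-valued*, with a fixed finite range and at most two arguments, or
- *object-valued*, with range $\Delta$ and at most one argument.

In a selection rule, $\vec u$ is a tuple of distinct variables that includes the variables of the body. The candidates are given by an atom $p(\vec u,y)$ if $c$ is object-valued, and by an atom $p_v(\vec u)$ for each value $v$ otherwise. The variables of the condition of a pr-atom occur in its atom $c(\vec u)=v$.

We regard $c(\cdot)=v$ as a predicate when $c$ is finite-valued, and $c(\cdot)=\cdot$ as a predicate when $c$ is object-valued. Draw an edge from each predicate in the head of a normal or selection rule to each predicate that occurs in its body outside $not$. The program is *tight* if this graph is acyclic.

An *instance* consists of a domain $\Delta$ of size $n\ge1$ and a set of ground facts, observations and actions, each with at most one occurrence of an object. We consider only instances whose ground programs meet the uniqueness assumptions above.

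A *query* is a sentence of $\mathrm C^2$, which is two-variable logic with equality and counting quantifiers $\exists^{\ge k}$. A query can refer to particular objects through unary facts of the instance. The program and the query are fixed, and the instance is the input.

**Example 1.** Each person names one member of their circle of friends, chosen uniformly.

$$\begin{array}{l}
random(Knows(x,y)).\\
Friend(x,y)\leftarrow Knows(x,y),\,Knows(y,x).\qquad Friend(x,x).\\
random(Names(x):\{y:Friend(x,y)\}).\\
Named(y)\leftarrow Names(x)=y.
\end{array}$$

An instance may record who was named, and the query may ask whether two marked people are friends. This program is tight and has two variables. So does the Monty Hall program of Lee and Yang when the doors form the domain and individual doors are marked by facts.

### 2.3 Review: Weighted First-Order Model Counting

Let $\Phi$ be a $\mathrm C^2$ sentence over unary and binary predicates, and give each predicate $R$ a positive rational weight $w_R$. Some unary predicates are *input* predicates, and an input $I$ specifies $\Delta$ and their extensions. The weighted model count is the sum of $\prod_R w_R^{|R^\omega|}$ over the models $\omega$ of $\Phi$ that extend $I$. For fixed $\Phi$ it can be computed in polynomial time (Kuželka 2021).

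The classes $\mathrm{NP}_1$ and $\#\mathrm P_1$ are the restrictions of NP and #P to unary inputs. If either is solvable in polynomial time, then $\mathrm E=\mathrm{NE}$ (Book 1974).

## 3 Turning P-log into Weighted Theories

### 3.1 General Translation

A *weighted theory* $T$ consists of $\Phi$ and the weights $w_R$, together with binary predicates $E_1,\dots,E_r$ and a function $g:\mathbb N^r\to\mathbb Q_{>0}$. Its count is

$$Z_T(I)=\sum_{\omega\models\Phi,\ \omega\text{ extends }I}\ \prod_R w_R^{|R^\omega|}\prod_{x\in\Delta}g\big(d_1(x),\dots,d_r(x)\big),$$

where $d_j(x)$ is the number of $y$ such that $\omega\models E_j(x,y)$.

Let $\delta_jg(d)=g(d+e_j)-g(d)$, where $e_j$ is the $j$th unit vector. For $\kappa\in\mathbb N^r$ let $\delta^\kappa=\prod_j\delta_j^{\kappa_j}$ and $|\kappa|=\sum_j\kappa_j$. We call $g$, and also $T$, *regular* if $g$ is computable in polynomial time from unary arguments and there is a constant $C_0$ such that, for all $d$, $j$ and $\kappa$,

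$$\frac1{C_0}\le\frac{g(d+e_j)}{g(d)}\le C_0,
\qquad
|\delta^\kappa g(d)|\le C_0^{|\kappa|}\,g(d)\prod_j\binom{d_j+\kappa_j}{\kappa_j}^{-1}. \tag{2}$$

A product of regular functions of disjoint sets of arguments is clearly regular.

**Proposition 1.** *Every ratio of two nonzero polynomials in $1+d_1,\dots,1+d_r$ with nonnegative rational coefficients is regular.*

We follow Lee and Yang in treating the numerator and the denominator of (1) separately. The numerator takes only finitely many values, whatever the domain. The denominator goes into $g$.

**Proposition 2.** *For every tight two-variable program and query $Q$, there are finitely many weighted theories $T_i$, each with $g(d)=\prod_j(1+d_j)^{-1}$, such that for every instance*

$$\sum_{W\models Q}\hat\mu(W)=\sum_ic_i\,Z_{T_i}(I).$$

*The input $I$ and the nonnegative rationals $c_i$ are computable from the instance in polynomial time.*

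**Example 1 continued.** Define $E(x,y)$ as $Friend(x,y)\wedge\neg(Names(x)=y)$. Then $1/(1+d(x))$ is the probability of the choice made by $x$.

### 3.2 Eliminating Quantifiers

The usual Skolemization for model counting introduces negative weights (Van den Broeck, Meert, and Darwiche 2014), and cancellation would destroy a relative error bound. Default probabilities offer a positive alternative: select a witness uniformly at random.

A weighted theory is *normal* if its sentence has the form

$$\forall x\forall y\,\psi(x,y)\ \wedge\ \bigwedge_{i=1}^m\forall x\,\exists^{=1}y\,F_i(x,y),$$

where $\psi$ is quantifier-free and the $F_i$ are binary predicates.

**Proposition 3.** *For every regular weighted theory there is a normal regular weighted theory with the same count on every input.*

## 4 Turning Weighted Counts into Short Taylor Expansions

### 4.1 Decoupling the Two Ends of a Pair

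Fix a normal regular theory. We may assume $r\ge1$.

A *cell* is a truth assignment to the atoms $R(x)$ and $R(x,x)$ that satisfies $\psi(x,x)$. Assign a cell $a(x)$ to each object, consistently with the input, and let $n_a$ be the number of objects in cell $a$. The total weight of the models with this assignment depends only on the numbers $n_a$. There are polynomially many choices of these numbers, and the assignments that realize a choice are counted by a product of multinomial coefficients. It therefore suffices to approximate the total for one assignment. We omit the weights of the atoms fixed by the cells, which are a known factor.

For distinct $x$ and $y$, a *pair type* is a truth assignment to the atoms $R(x,y)$ and $R(y,x)$ that, together with the cells, satisfies $\psi(x,y)\wedge\psi(y,x)$. It is *free* if it makes every $F_i(x,y)$ and $F_i(y,x)$ false.

Give each object commuting variables $t_{x1},\dots,t_{xr}$ and $\xi_{x1},\dots,\xi_{xm}$, with $\xi_{xi}^2=0$. Represent a pair type by its weight times

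$$\prod_{j:E_j(x,y)}t_{xj}\prod_{j:E_j(y,x)}t_{yj}\prod_{i:F_i(x,y)}\xi_{xi}\prod_{i:F_i(y,x)}\xi_{yi}.$$

Let $P_{xy}$ be the sum of these terms over the free types, and $B_{xy}$ the sum over the others. As polynomials they depend only on the cells $a=a(x)$ and $b=a(y)$. We write $P_{xy}=P_{ab}(t_x,t_y)$, and use the same convention for other pair polynomials.

For a cell $a$, let $\ell_a\in\{0,1\}^r$ record its true atoms $E_j(x,x)$. Define a linear functional by

$$\Lambda_a\Big(t^d\prod_{i\in S}\xi_i\Big)=\begin{cases}g(d+\ell_a)&\text{if }S=\{i:F_i(x,x)\text{ is false in }a\},\\0&\text{otherwise.}\end{cases}$$

Let $\Lambda$ be the product functional that applies $\Lambda_{a(x)}$ to the variables of each $x$. The variables $\xi$ enforce functionality and the variables $t$ count neighbors. So, with $\Delta$ ordered arbitrarily, the total we want is $\Lambda\prod_{x<y}(P_{xy}+B_{xy})$.

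When $P_{ab}\neq0$, put

$$\sigma_{ab}=P_{ab}(\mathbf 1,\mathbf 1),\qquad A_{ab}(s)=\frac{P_{ab}(s,\mathbf 1)}{\sigma_{ab}},\qquad \rho_{ab}(s,t)=\frac{P_{ab}(s,t)}{\sigma_{ab}}-A_{ab}(s)A_{ba}(t),$$

and let $P^\lambda_{ab}=\sigma_{ab}\big(A_{ab}(s)A_{ba}(t)+\lambda\rho_{ab}(s,t)\big)$. When $P_{ab}=0$, let $P_{ab}^\lambda=0$. Define the polynomial

$$Z(\lambda)=\Lambda\prod_{x<y}\big(P^\lambda_{xy}+B_{xy}\big). \tag{3}$$

We want $Z(1)$. At $\lambda=0$, the two objects of a free pair see independent copies of its type.

**Example 2.** If $E_1$ is an unconstrained undirected graph, then $P=1+st$, $A=(1+s)/2$ and $\rho=(1-s)(1-t)/4$. As $\lambda$ goes from $0$ to $1$, a random directed graph turns into a random undirected graph.

### 4.2 The Approximation Scheme

**Proposition 4.** *There is a constant $C$, depending only on the normal regular theory, such that for all cell assignments, all $k\ge0$ and all $\lambda\in[0,1]$,*

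$$|Z^{(k)}(\lambda)|\le k!\,C^k\,Z(\lambda).$$

Intuitively, a free pair between cells $a$ and $b$ changes $g$ by a relative amount of order $1/n_b$ at one end and $1/n_a$ at the other. There are about $n_an_b$ such pairs, so their total coupling is bounded, however unequal the cell sizes are.

**Proposition 5.** *For every normal regular theory there is $\beta<1$ such that the coefficients of $1,\lambda,\dots,\lambda^K$ in $Z(\lambda)$ can be computed exactly in time $(n+K)^{O(1)}\exp(O(K^\beta))$.*

Proposition 4 bounds $Z$ on a complex neighborhood of $[0,1]$ that does not shrink as $n$ grows. Consequently $O(\log(1/\varepsilon))$ coefficients determine $Z(1)$ to relative error $\varepsilon$.

**Theorem 1.** *For every regular weighted theory $T$ there are $\beta<1$ and a deterministic algorithm that, given an input $I$ with $n$ objects and $\varepsilon\in(0,1/2)$, computes a rational $\tilde Z$ with*

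$$|\tilde Z-Z_T(I)|\le\varepsilon\, Z_T(I)$$

*in time $n^{O(1)}\exp\big(O(\log^\beta(1/\varepsilon))\big)$.*

Together with Proposition 2, this gives the main result.

**Theorem 2.** *Fix a tight two-variable P-log program and a query $Q$, as defined in Section 2.2. There are $\beta<1$ and a deterministic algorithm that, given an instance with $n$ objects and $\varepsilon\in(0,1/2)$, decides consistency and, if the instance is consistent, computes a rational $\tilde\mu$ with*

$$|\tilde\mu-\mu(Q)|\le\varepsilon\,\mu(Q).$$

*It runs in time $n^{O(1)}\exp\big(O(\log^\beta(1/\varepsilon))\big)$.*

As in exact lifted inference, the exponent of $n$ depends on the program and the query. We make no claim about practical running times.

## 5 Turning Tilings into P-log

The following theorem shows that neither the task nor the two syntactic conditions of Theorem 2 can be changed freely. In each part the program and the query are fixed.

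**Theorem 3.**

*(a) There is a tight two-variable program for which, unless $\mathrm E=\mathrm{NE}$, no polynomial-time algorithm finds on every consistent instance a world whose probability exceeds $1-n^{-2}$ times the maximum.*

*(b) There are a tight two-variable program and a query $Q$ for which computing $\mu(Q)$ exactly is $\#\mathrm P_1$-hard under polynomial-time Turing reductions.*

*(c) There are a two-variable program, not tight, and a query $Q$ for which, unless $\mathrm E=\mathrm{NE}$, no polynomial-time algorithm computes $\mu(Q)$ with additive error less than $1/4$. The same holds for a tight program with three variables.*

The three-variable statement parallels the lower bounds of Jaeger (2015).

The probabilities in (b) are rationals of polynomial length, so they can be recovered from exponentially accurate estimates. Hence the running time in Theorem 2 cannot be made polynomial in $n$ and $\log(1/\varepsilon)$, unless $\mathrm E=\mathrm{NE}$. Under the same assumption, Theorem 2 cannot be obtained by an exact polynomial-time translation into a fixed two-variable Markov Logic theory, even one with counting quantifiers.

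## 6 Conclusion

For tight two-variable P-log programs with evidence on single objects, the lifted inference theorem of Markov Logic survives as a deterministic FPTAS. Default probabilities couple all pairs of objects, but the coupling can be removed by an interpolation whose derivatives are bounded independently of the domain size. The argument uses only the regularity condition (2), so it is available for other relational languages whose probabilities depend on neighbor counts in this way.

## Appendix

The appendix proves Propositions 1–5 and Theorems 1–3, in that order. The letter $C$ denotes constants that depend only on the theory and may change from line to line.

### A. Proof of Proposition 1

There is $\eta>0$ with the following property. If $u\in\mathbb R_{\ge0}^r$ and $z\in\mathbb C^r$ satisfy $|z_j-u_j|\le\eta(1+u_j)$ for all $j$, then passing from $u$ to $z$ changes each monomial in the quantities $1+d_j$ that occurs in $g$ by at most half its value. The coefficients are nonnegative, so the denominator does not vanish at $z$, and $|g(z)|\le3g(u)$. Cauchy's estimate gives

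$$|\partial^\kappa g(u)|\le3g(u)\prod_j\frac{\kappa_j!}{(\eta(1+u_j))^{\kappa_j}}.$$

In particular $\log g$ is Lipschitz, which proves the first part of (2).

For the second part, let $\kappa\ne0$ and distinguish two kinds of coordinates.

- If $\kappa_j>d_j$, expand $\delta_j^{\kappa_j}$ into $2^{\kappa_j}$ signed shifts, and use $\binom{d_j+\kappa_j}{\kappa_j}\le4^{\kappa_j}$.
- In the other coordinates, write the difference as an average of the corresponding derivative, and use $\binom{d_j+\kappa_j}{\kappa_j}\le(2(1+d_j))^{\kappa_j}/\kappa_j!$.

Every point $u$ involved satisfies $d\le u\le d+\kappa$, so $g(u)\le C^{|\kappa|}g(d)$. The bound follows. ∎

### B. Proof of Proposition 2

Represent each kind of fact, observation and action of the instance by an input predicate of arity at most one. The rules of $\tau(\Pi)$ are then the instances of a fixed set of schematic rules, and the ground program has no positive cycle.

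For such a disjunctive program, a model is stable if and only if every true atom is the only true head atom of some rule with a true body (Lee and Lifschitz 2003). Here the word "only" can be dropped, since attributes have at most one value.

All of this is expressible in $\mathrm C^2$. A disjunction over $\Delta$ becomes $\exists y$, and uniqueness of a value becomes $\neg\exists^{\ge2}y$. In the support condition, variables absent from the head are quantified existentially. So a fixed sentence $\Phi$ defines the possible worlds that satisfy $Q$.

*Numerators.* For a schematic selection rule, let $\nu(\vec u)$ be $1$ if the rule is inactive at $\vec u$. Otherwise let it be the factor of the rule, with the denominator of (1) omitted if the attribute is object-valued. We claim that $\nu$ takes values in a fixed finite set and that each value is defined by a $\mathrm C^2$ formula in $\vec u$.

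This is clear for finite-valued attributes. For an object-valued attribute, let $q_1,q_2,\dots$ be the probabilities in its schematic pr-atoms. Let $m_i$ count the candidates for which the $i$th pr-atom is the first with a true condition. The numerator $\max(0,1-\sum_iq_im_i)$ depends only on the numbers $\min(m_i,\lceil1/q_i\rceil)$ with $q_i>0$. Counting quantifiers define these, which proves the claim.

Forbid the value $0$ in $\Phi$. If $\vec u$ is nonempty, introduce for each positive value a predicate of that weight, defined by the corresponding formula. If $\vec u$ is empty, split the sum into cases according to the value. Split also according to the truth values of the nullary atoms. These cases give the theories $T_i$ and the coefficients $c_i$, with $c_i=0$ when the case contradicts the nullary part of the instance.

*Denominators.* For a rule that selects an object-valued $f(x)$, define a new predicate $E(x,y)$ to hold when

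- the rule is active at $x$ and the selected value is unassigned, and
- $y$ is an unassigned candidate other than the selected value.

Then $1+d(x)$ is the omitted denominator if there is one, and is $1$ otherwise. For an object-valued constant $c$ without arguments, add the conjunct $c=x$, so that the denominator is counted once.

All new predicates are explicitly defined. Hence each world of positive weight that satisfies $Q$ corresponds to exactly one model, of the same weight. ∎

### C. Proof of Proposition 3

Write all quantifiers in terms of $\exists^{\ge k}$, reading $\exists^{\ge0}y\,\varphi$ as true. Take an innermost quantified subformula. Up to exchanging the variables, it is $\exists^{\ge k}y\,\varphi(x,y)$ with $\varphi$ quantifier-free and $k\ge1$.

Introduce predicates $S,F,E$ of weight $1$. Add the axiom $\forall x\exists^{=1}y\,F(x,y)$ and the universal closures of

$$\begin{aligned}
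&S(x)\wedge F(x,y)\to\varphi(x,y),\\
&\neg S(x)\to\neg\varphi(x,y)\wedge(F(x,y)\to x=y),\\
&E(x,y)\leftrightarrow\varphi(x,y)\wedge\neg F(x,y).
\end{aligned}$$

Multiply $g$ by $1/(1+d)$, where the new argument $d$ counts $E$-neighbors. This preserves regularity.

If $x$ has no witness for $\varphi$, then $S(x)$ is false, $F$ maps $x$ to itself, and the new factor is $1$. If $x$ has $l\ge1$ witnesses, then $S(x)$ is true and there are $l$ choices for $F$ at $x$, each with factor $1/l$. So the expansions of any structure have the same total weight as the structure itself.

In every expansion the subformula is equivalent to $S(x)\wedge\exists^{\ge k-1}y\,E(x,y)$, and we replace it by this formula. Repeating the step removes all quantifiers of the original sentence. The resulting formula is equivalent to that sentence under every assignment of its variables, so we may close it universally. ∎

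### D. Proof of Proposition 4

The proof uses a lemma about graphs. Let $G$ be a graph on $\Delta$, and let $N_{xb}$ be the number of $G$-neighbors of $x$ in cell $b$. For a set $H$ of edges of $G$ in which $x$ has degree $k_x$, put

$$\mathrm{wt}(H)=\prod_xk_x!\ \prod_{xy\in H}\frac1{N_{x,a(y)}N_{y,a(x)}}.$$

**Lemma 1.** *If the complement of $G$ has an orientation with all out-degrees at most $m$, then $\sum_{|H|=k}\mathrm{wt}(H)\le C^k$, where $C$ depends only on $m$ and the number of cells.*

*Proof.* Call $x$ *poor* if $0<N_{xb}<n_b/(4m+4)$ for some cell $b$. In that case $n_b>4m+4$, and at least $n_b-1-m-N_{xb}>n_b/2$ objects of cell $b$ send an arc to $x$. Cell $b$ sends at most $mn_b$ arcs in all, so it makes at most $2m$ objects poor.

Assign each edge that has a poor endpoint to one such endpoint $x$. Group these edges by $x$ and the cell of the other endpoint, so that each group is a star. Group the remaining edges by their pair of cells. This divides $G$ into at most $L$ pieces, with $L$ a constant.

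By the multinomial theorem, $\mathrm{wt}(H)$ is at most $L^{2k}$ times the product of the values of $\mathrm{wt}$ on the intersections of $H$ with the pieces. There are at most $(k+1)^L\le2^{Lk}$ ways to divide $k$ among the pieces. So it suffices to prove the bound for subsets of one piece, and for $k\ge1$.

For a star from $x$ to cell $b$, the sum is at most $\binom{N_{xb}}k\,k!/N_{xb}^k\le1$.

In the piece for cells $a$ and $b$, each edge contributes at most $C/(n_an_b)$ to $\mathrm{wt}(H)$, and we may assume $k\le n_an_b$. Orient the edges from $a$ to $b$, using the order of $\Delta$ if $a=b$. Let $k_x^+$ and $k_x^-$ be the out- and in-degrees in $H$. Then $k_x!\le2^{k_x}k_x^+!\,k_x^-!$.

At most $k!/\prod_xk_x^+!\,k_x^-!$ sets $H$ have given out- and in-degrees. Indeed, there are $k!$ matchings of outgoing to incoming half-edges, and each such $H$ arises from $\prod_xk_x^+!\,k_x^-!$ of them. The number of choices of the degrees is at most $(n_a+k)^k(n_b+k)^k/k!^2$. Using $k!\ge(k/e)^k$, the sum is therefore at most

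$$\frac{C^k}{k!}\left(\frac{(n_a+k)(n_b+k)}{n_an_b}\right)^k\le(Ce)^k\left(\frac1k+\frac1{n_a}+\frac1{n_b}+\frac k{n_an_b}\right)^k\le(4Ce)^k.\qquad∎$$

We now prove the proposition.

**Step 1: fix the pairs that are not free.** Expand (3) by choosing, for each pair, either $P_{xy}^\lambda$ or a monomial of $B_{xy}$. Let $G$ be the graph of pairs for which $P_{xy}^\lambda$ is chosen.

In a nonzero term each $\xi_{xi}$ occurs at most once, and every pair outside $G$ supplies some $\xi_{xi}$. Orienting that pair away from $x$ shows that $G$ satisfies the hypothesis of Lemma 1.

Thus $Z(\lambda)$ is a combination, with nonnegative coefficients independent of $\lambda$, of polynomials

$$Y(\lambda)=\Lambda'\Big(\prod_xt_x^{h_x}\prod_{xy\in G}\frac{P_{xy}^\lambda}{\sigma_{xy}}\Big),\qquad\text{where }\ \Lambda'\Big(\prod_xt_x^{d_x}\Big)=\prod_xg(d_x).$$

Here $h_x\in\mathbb N^r$, and $P_{xy}\ne0$ on all edges of $G$. It suffices to prove the bound for one $Y$.

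Fix $\lambda\in[0,1]$. Then

$$P_{ab}^\lambda/\sigma_{ab}=(1-\lambda)A_{ab}A_{ba}+\lambda P_{ab}/\sigma_{ab}$$

is the probability generating function of a pair of vectors in $\{0,1\}^r$. Draw such a pair $(U_{xy},U_{yx})$ independently for each edge of $G$, and let $D_x=h_x+\sum_yU_{xy}$. Then $Y(\lambda)=\mathbb E\prod_xg(D_x)>0$. Let $\mathbb E^*$ denote expectation under the law with density $\prod_xg(D_x)/Y(\lambda)$.

Under the original law, $U_{xy}$ has generating function $A_{ab}$ for every $\lambda$. Let $J_{ab}$ be the set of $j$ such that $s_j$ occurs in $A_{ab}$. There is a constant $\gamma>0$ such that $\Pr[U_{xy,j}=1]\ge\gamma$ for $j\in J_{ab}$. This probability is $0$ for $j\notin J_{ab}$.

**Step 2: differentiate.** Each factor is linear in $\lambda$, so

$$\frac{Y^{(k)}(\lambda)}{k!}=\sum_{H\subseteq G,\ |H|=k}\Lambda'\Big(\prod_xt_x^{h_x}\prod_{xy\in H}\rho_{xy}\prod_{xy\in G\setminus H}\frac{P_{xy}^\lambda}{\sigma_{xy}}\Big). \tag{4}$$

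The polynomial $\rho_{ab}(s,t)$ is multilinear, involves only the variables indexed by $J_{ab}$ and $J_{ba}$, and vanishes when $s=\mathbf 1$ or $t=\mathbf 1$. Expanding it around $(\mathbf 1,\mathbf 1)$ shows that it is a fixed linear combination of polynomials

$$(s_i-1)(t_j-1)\,s^ut^v\qquad(i\in J_{ab},\ j\in J_{ba},\ u,v\in\{0,1\}^r).$$

Choose one of these for every edge of $H$, and say that the two ends of the edge are *marked* $i$ and $j$. Let $\kappa_{xj}$ count the ends at $x$ marked $j$, so that $|\kappa_x|=k_x$.

Under $\Lambda'$, multiplication by $t_{xj}-1$ acts as the difference $\delta_j$. So the term of $H$ in (4) is a linear combination, with absolute coefficients summing to at most $C^k$, of quantities

$$\Theta=\mathbb E\prod_x\delta^{\kappa_x}g(D_x'+u_x).$$

Here $D_x'$ is $D_x$ without the contributions of the edges of $H$. All coordinates of $u_x$ and of $D_x-D'_x$ lie in $[0,k_x]$.

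The first part of (2) gives $g(D'_x+u_x)\le C^{k_x}g(D_x)$. Also, for integers $d,l,\kappa\ge0$,

$$\binom{d+l+\kappa}{\kappa}\Big/\binom{d+\kappa}{\kappa}=\prod_{i=1}^{\kappa}\frac{d+l+i}{d+i}\le\binom{l+\kappa}{\kappa}\le2^{l+\kappa}.$$

Apply the second part of (2) at $D'_x+u_x$. Dropping $u_x$ from the binomial coefficients only increases the bound, and the last display lets us replace $D'_x$ by $D_x$ at a cost of $C^{k_x}$. Hence

$$|\Theta|\le C^k\,Y(\lambda)\ \mathbb E^*\prod_{x,j}\binom{D_{xj}+\kappa_{xj}}{\kappa_{xj}}^{-1}. \tag{5}$$

**Step 3: the marked degrees are large.** Changing the vectors on one edge changes $\prod_xg(D_x)$ by a factor of at most $C_0^{2r}$. So under the reweighted law, conditionally on all other edges, $U_{xy,j}=1$ has probability at least $\gamma'=\gamma C_0^{-2r}$ for each $j\in J_{ab}$.

Let all $z_{xj}$ lie in $[0,1]$. The conditional expectation of $z_x^{U_{xy}}z_y^{U_{yx}}$ is at most $1-\gamma'(1-z_{xj})$ for each $j\in J_{ab}$, and likewise at $y$. There are at most $2r$ such bounds. With $q=\gamma'/(2r)$, the conditional expectation is therefore at most

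$$\exp\Big(-q\sum_{j\in J_{ab}}(1-z_{xj})-q\sum_{j\in J_{ba}}(1-z_{yj})\Big).$$

Removing the edge factors one at a time gives

$$\mathbb E^*\prod_{x,j}z_{xj}^{D_{xj}}\le\exp\Big(-q\sum_{x,j}L_{xj}(1-z_{xj})\Big), \tag{6}$$

where $L_{xj}$ is the number of $G$-neighbors $y$ of $x$ with $j\in J_{a(x)a(y)}$.

For $\kappa\ge1$ and $L>0$ we have

$$\binom{d+\kappa}{\kappa}^{-1}=\kappa\int_0^1z^d(1-z)^{\kappa-1}dz,\qquad\kappa\int_0^1e^{-qL(1-z)}(1-z)^{\kappa-1}dz\le\frac{\kappa!}{(qL)^\kappa}.$$

In (6), set $z_{xj}=1$ when $\kappa_{xj}=0$, and integrate the other variables in this way. The expectation in (5) is then at most

$$\prod_{\kappa_{xj}\ge1}\frac{\kappa_{xj}!}{(qL_{xj})^{\kappa_{xj}}}.$$

If the end of $xy$ at $x$ is marked $j$, then $L_{xj}\ge N_{x,a(y)}\ge1$. Moreover $\prod_j\kappa_{xj}!\le k_x!$. Hence $|\Theta|\le C^k\,Y(\lambda)\,\mathrm{wt}(H)$. Summing over $H$ in (4) and applying Lemma 1 completes the proof. ∎

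### E. Proof of Proposition 5

We may assume that no $P_{ab}$ is zero. Otherwise, replace each zero polynomial by a constant $\theta>0$, for which $A=1$ and $\rho=0$. The required coefficients are polynomials in $\theta$ of degree at most $n^2$. Their values at $0$ follow by interpolation from $\theta=1,\dots,n^2+1$. We also discard empty cells.

**Step 1: factor out the decoupled part.** Give each object $x$ a further variable $v_{xb}$ for each cell $b$. Write $z_x=(t_x,\xi_x,v_x)$, a tuple of fixed length $\nu$. Put $n_{ab}=n_b$ for $a\ne b$ and $n_{aa}=n_a-1$. For a monomial $M$ in $t$ and $\xi$, define

$$\tilde\Lambda_a\Big(M\prod_bv_b^{e_b}\Big)=\Lambda_a\Big(M\prod_bA_{ab}(t)^{n_{ab}-e_b}\Big)$$

if $e_b\le n_{ab}$ for all $b$, and let the value be $0$ otherwise. The number of variables is fixed, so this can be computed in time polynomial in $n$ and the degree of $M$.

Let $\tilde\Lambda$ be the product functional, and let

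$$X_{xy}=v_{x,a(y)}\,v_{y,a(x)}\,\big(\lambda\rho_{xy}+B_{xy}/\sigma_{xy}\big).$$

Then

$$Z(\lambda)=\Big(\prod_{x<y}\sigma_{xy}\Big)\ \tilde\Lambda\prod_{x<y}(1+X_{xy}).$$

To check this, expand the last product. The functional restores the factors $A_{ab}A_{ba}$ for exactly those pairs at which the term $1$ was chosen.

**Step 2: pass to power sums.** Work modulo $\lambda^{K+1}$. Every monomial of $X_{xy}$ contains $\lambda$ or one of $2m$ variables whose square is zero. So $\log(1+X_{xy})$ is a polynomial $L_{ab}(z_x,z_y)$, computable in time polynomial in $n+K$. Only the powers $X_{xy}^l$ with $l\le k+2m$ contribute to its coefficient of $\lambda^k$. That coefficient therefore has degree at most $c(k+1)$, for a constant $c\ge1$.

For a cell $a$ and a monomial $M$ in $\nu$ variables, let $p_{aM}=\sum_{x:a(x)=a}M(z_x)$. By symmetry,

$$\sum_{x<y}\log(1+X_{xy})=\frac12\sum_{x,y}L_{a(x)a(y)}(z_x,z_y)-\frac12\sum_xL_{a(x)a(x)}(z_x,z_x).$$

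The right side is an explicit polynomial $\Psi$ of degree at most two in the $p_{aM}$. Once the power sums are expanded, each of its terms contains $\lambda$ or a variable $\xi$. Hence

$$\prod_{x<y}(1+X_{xy})=\sum_{l=0}^{K+mn}\frac{\Psi^l}{l!}. \tag{7}$$

We expand the right side formally, treating the $p_{aM}$ as indeterminates.

**Step 3: count the monomials.** Give $p_{aM}$ the *size* $\deg M$. Call it small if its size is at most $c$, and large otherwise. There are constantly many small indeterminates.

A term of $\Psi$ that contains a large indeterminate carries a power $\lambda^k$ with $k\ge1$, and has total size at most $c(k+1)\le2ck$. Thus every monomial of (7) belongs to the set $\mathcal M$ of monomials that

- have degree at most $2(K+mn)$ in the small indeterminates, and
- have total size at most $2cK$ in the large ones.

There are $O(s^\nu)$ indeterminates of size at most $s$. Assume $K\ge2$ and take $s=K^{1/(\nu+1)}$. The exponents of the large indeterminates of size at most $s$ can be chosen in $K^{O(s^\nu)}$ ways. There are at most $2cK/s$ large factors of greater size, and they can be chosen in $K^{O(K/s)}$ ways. So, with $\beta=(\nu+1)/(\nu+2)$,

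$$|\mathcal M|\le(n+K)^{O(1)}\exp(O(K^\beta)).$$

The expansion of (7) takes a number of arithmetic operations polynomial in $n+K+|\mathcal M|$.

**Step 4: apply the functional.** Introduce an indeterminate $y_{aM}$ for each $p_{aM}$. The series $\exp(\sum y_{aM}p_{aM})$ factors over the objects, and $\tilde\Lambda$ is a product functional. Hence

$$\tilde\Lambda\Big(\prod p_{aM}^{e_{aM}}\Big)=\Big(\prod e_{aM}!\Big)\,\big[y^e\big]\prod_a\Big(\tilde\Lambda_a\exp\sum_My_{aM}M\Big)^{n_a},$$

where $[y^e]$ extracts a coefficient.

Each coefficient of an inner series is the value of $\tilde\Lambda_a$ on one monomial of polynomial degree, divided by factorials. The set $\mathcal M$ is closed under taking divisors, so all products can be truncated to $\mathcal M$. This again takes polynomially many operations in $n+K+|\mathcal M|$.

Finally, $g$ is evaluated at polynomially many points. So the rationals with which these expansions start have a common denominator of length polynomial in $n+K$. Every later number is a sum of at most $2^{\mathrm{poly}(n+K)}$ products of polynomially many of them, and thus has polynomial length. ∎

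### F. Proof of Theorem 1

By Proposition 3 and Section 4.1, $Z_T(I)$ is a nonnegative combination of polynomially many values $Z(1)$. It suffices to approximate each to relative error $\varepsilon$.

Let $C\ge1$ be the constant of Proposition 4. The case $k=1$ gives $Z(\lambda)\le e^CZ(1)$ on $[0,1]$. Summing the Taylor series at a nearest point of $[0,1]$ then gives

$$|Z(\zeta)|\le2e^CZ(1)\quad\text{whenever }\ \mathrm{dist}(\zeta,[0,1])\le1/(2C). \tag{8}$$

We map a disc into this region as Barvinok (2016) does. For $|z|\le1$ and $0<\alpha<1$, the real part of $\ln(1-\alpha z)$ lies in $[\ln(1-\alpha),\ln2]$, and its imaginary part lies in $[-\pi/2,\pi/2]$. So for a rational $\alpha$ close enough to $1$, the function $\ln(1-\alpha z)/\ln(1-\alpha)$ maps the closed unit disc to within $1/(4C)$ of $[0,1]$.

Truncate its Taylor series far enough out and rescale. This gives a fixed rational polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$ that maps the closed unit disc into the interior of the region (8). By continuity, it maps a disc of some fixed radius $R>1$ into that region.

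Write $Z(\phi(z))=\sum_kb_kz^k$. Cauchy's estimate gives $|b_k|\le2e^CZ(1)R^{-k}$, and so

$$\Big|Z(1)-\sum_{k\le K}b_k\Big|\le\frac{2e^CR^{-K}}{R-1}\,Z(1).$$

The right side is at most $\varepsilon Z(1)$ for some $K=O(\log(1/\varepsilon))$. Since $\phi(0)=0$, the numbers $b_0,\dots,b_K$ are determined by the first $K+1$ coefficients of $Z$. Proposition 5 computes these within the stated time. ∎

### G. Proof of Theorem 2

Apply Propositions 1 and 2 and Theorem 1, with error $\varepsilon/3$, to the query $Q$ and to a tautology. An estimate is zero exactly when the quantity estimated is zero, so the second estimate decides consistency. For a consistent instance, the ratio of the two estimates has relative error at most $\varepsilon$. ∎

### H. Proof of Theorem 3

A tile system has a finite set of tiles, horizontal and vertical compatibility relations, and distinguished tiles $\theta_1,\dots,\theta_4$. For $N=a+b+2$, let $\mathrm{Til}(a,b)$ count the tilings of the $N\times N$ square with first row $\theta_1\theta_2\theta_3^a\theta_4^b$.

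For every nondeterministic polynomial-time machine with unary input, there are a tile system and a polynomial $b(a)$ such that $\mathrm{Til}(a,b(a))$ is its number of accepting paths on $1^a$ (Kuang et al. 2025, Lemma 3.1 and the proof of Lemma 3.2). Apply this to a clocked universal machine (Beame et al. 2015). We obtain a fixed tile system for which, with $a$ and $b$ in unary, computing $\mathrm{Til}$ is $\#\mathrm P_1$-hard and testing $\mathrm{Til}>0$ is $\mathrm{NP}_1$-hard.

Take the $M=N^2$ positions of the square as objects. Unary facts mark the positions, the sides $Left$, $Right$ and $Bottom$, and the four blocks $Top_1,\dots,Top_4$ of the first row. Let $o$ be the upper left corner and $z$ the lower right corner.

A *frame* consists of permutations $h,v$ of the positions and a tile for each position, such that:

1. $h(z)=v(z)=o$, and $Right(x)$ holds if and only if $Left(h(x))$ holds.
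2. If $x\in Top_i$, then $x$ has tile $\theta_i$. If also $x\notin Right$, then $h(x)\in Top_j$ for some $j\ge i$.
3. If $x\notin Right$, the tiles of $x$ and $h(x)$ are horizontally compatible.
4. If $x\notin Bottom$, then $v(x)\neq h(x)$, and the tiles of $x$ and $v(x)$ are vertically compatible.

A frame is a *grid* if both of the following digraphs are acyclic:

$$\begin{aligned}G_1&=\{(x,h(x)):x\ne z\}\cup\{(x,v(x)):x\notin Bottom\},\\G_2&=\{(x,v(x)):x\ne z\}\cup\{(x,h(x)):x\notin Right\}.\end{aligned}$$

The next lemma adapts Lemma 3.4 of Kuang et al.

**Lemma 2.** *In a grid, each $G_i$ is contained in exactly one strict linear order. The number of grids is $\mathrm{Til}(a,b)$ times the number of permutations of the positions that preserve the unary facts.*

*Proof.* By acyclicity, every cycle of $h$ or of $v$ passes through $z$. So each permutation lists all positions from $o$ to $z$, and these lists are the required orders.

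Cut the $h$-list after each element of $Right$ to obtain $N$ rows. Cut the $v$-list after each element of $Bottom$ to obtain $N$ columns.

If $x\notin Bottom$, then $v(x)$ follows $x$ in the $h$-list. It cannot lie in the same row. If it did, then since $v(x)\ne h(x)$ there would be a $G_2$-path of length at least two from $x$ to its immediate successor in the $v$-list. So each column meets each row at most once, and exactly once because there are $N^2$ positions. Each row meets the columns in order, since its steps belong to $G_2$.

This gives coordinates in which $h$ and $v$ are the row-major and column-major successors. By conditions 1 and 2, the coordinate map preserves the unary facts, and by conditions 2–4 the tiles form a tiling. Conversely, each such coordinate map and tiling give a different grid. ∎

The number of permutations in Lemma 2 is a known product of factorials.

In all the programs below, each position selects a tile uniformly. It also selects $h(x),v(x),h'(x),v'(x)$ uniformly among the positions. We include among the frame conditions that $h(x)=y$ implies $h'(y)=x$, and likewise for $v$. This makes $h$ and $v$ permutations and determines $h'$ and $v'$. All frame conditions are universal two-variable sentences, so they can be written as constraints.

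**Proof of (a).** The domain is the set of positions, so $n=M$. Choose relations $R_1,R_2$ by fair coins. Add constraints requiring a frame, and requiring each $R_i$ to be a tournament that contains $G_i$. For $i=1,2$, let each $x$ also select a member of $\{y:y=x\text{ or }R_i(x,y)\}$. The program is tight, and the weight of a world is a common constant times

$$\prod_{i=1}^2\prod_x\frac1{1+\mathrm{outdeg}_{R_i}(x)}.$$

A tournament is transitive if and only if its out-degrees are distinct. If two vertices have the same out-degree $d$, reversing the arc between them multiplies $\prod_x(1+\mathrm{outdeg}(x))$ by

$$\frac{d(d+2)}{(d+1)^2}\le1-n^{-2}.$$

So this product has minimum $n!$, attained by the transitive tournaments. For every other tournament it is at least $n!/(1-n^{-2})$.

If a grid exists, then in every world with more than $1-n^{-2}$ times the maximum probability both $R_i$ are transitive, and its frame is a grid. We can therefore decide whether $\mathrm{Til}(a,b)>0$ by running the supposed algorithm for its allotted time and checking whether it outputs a grid.

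**Proof of (b).** Add two disjoint marked sets of new objects: $Pad$, of size $k\ge1$, and $Extra$, of size $l\ge0$. For $i=1,2$, choose by fair coins relations $R_i$ and $S_i$ on the positions, and a relation $B_i$ from the positions to $Extra$. Each position $x$ then makes one selection from each of the sets

$$\{y:S_i(x,y)\vee B_i(x,y)\vee Pad(y)\},\qquad\{y:S_i(y,x)\vee B_i(x,y)\vee Pad(y)\}.$$

The program is tight and has no constraints, and its unnormalized probabilities sum to $1$.

The query says that we have a frame, that each $R_i$ is a tournament containing $G_i$ and $S_i$, and that all $4M$ new selections lie in $Pad$. Up to a known positive factor, its probability is

$$\Gamma(k,l)=\sum\ \prod_{i,x}\ \sum_{j=0}^l\frac{\binom lj}{(k+d_i^+(x)+j)(k+d_i^-(x)+j)}.$$

The outer sum ranges over the frames and the admissible $R_i,S_i$. The numbers $d_i^+(x)$ and $d_i^-(x)$ are the out- and in-degree of $x$ in $S_i$.

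For fixed $l$, the product $\Gamma(k,l)\prod_{d=0}^{M+l}(k+d)^{4M}$ is a polynomial in $k$ of degree at most $4M(M+l+1)$. By interpolation from polynomially many instances we can thus compute

$$\lim_{k\to-M}(k+M)^{4M}\,\Gamma(k,l)=\sum_{S_1,S_2\text{ balanced}}\ \prod_{i,x}\binom l{M-d_i^+(x)}.$$

The sum is the previous outer sum, restricted to the case where $d_i^+(x)=d_i^-(x)$ for all $i$ and $x$. It is a polynomial in $l$ of degree at most $2M^2$. A second interpolation gives its value at $l=-1$. Since $\binom{-1}j=(-1)^j$, that value is the same sum with summand $(-1)^{|S_1|+|S_2|}$.

We finish with a classical cancellation (Gessel 1979; Alon and Tarsi 1992). For a tournament $R$, the sum of $(-1)^{|S|}$ over the balanced $S\subseteq R$ is the coefficient of $\prod_xX_x^{\mathrm{outdeg}_R(x)}$ in $\prod_{(x,y)\in R}(X_x-X_y)$. Up to sign this product is the Vandermonde determinant, whose monomials have distinct exponents. So the sum is $0$ unless $R$ is transitive. If $R$ is transitive, only the empty set is balanced and the sum is $1$.

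By Lemma 2, we have computed the number of grids, and hence $\mathrm{Til}(a,b)$.

**Proof of (c).** The domain is again the set of positions. Add the rules

$$\begin{array}{ll}
W(x)\leftarrow Bottom(x),Right(x).&W(x)\leftarrow W_h(x),W_v(x).\\
W_h(x)\leftarrow h(x)=y,\,W(y).&W_v(x)\leftarrow v(x)=y,\,W(y).\\
W_v(x)\leftarrow Bottom(x).
\end{array}$$

They derive $W(x)$ once $W$ has been derived for all $G_1$-successors of $x$. Hence $W$ holds everywhere if and only if $G_1$ is acyclic. Symmetric rules handle $G_2$.

Using stratified negation, define an atom $Ok$ that holds exactly for grids. Add constraints that keep only the worlds satisfying $Ok$ and one further world, in which the four functions are the identity and all tiles are $\theta_1$. All worlds have equal weight. So $\mu(Ok)$ is $0$ if there is no grid, and at least $1/2$ otherwise.

With three variables no recursion is needed. Choose $R_1,R_2$ by fair coins, and let $Ok$ say that we have a frame and that each $R_i$ is a strict linear order containing $G_i$. Require both relations to be empty in the further world. The same gap results. ∎

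## References

Alon, N., and Tarsi, M. 1992. Colorings and orientations of graphs. *Combinatorica* 12:125–134.

Baral, C.; Gelfond, M.; and Rushton, J. N. 2009. Probabilistic reasoning with answer sets. *TPLP* 9(1):57–144.

Barvinok, A. 2016. *Combinatorics and Complexity of Partition Functions*. Springer.

Beame, P.; Van den Broeck, G.; Gribkoff, E.; and Suciu, D. 2015. Symmetric weighted first-order model counting. In *PODS*. arXiv:1412.1505.

Book, R. V. 1974. Tally languages and complexity classes. *Information and Control* 26:186–193.

Gessel, I. 1979. Tournaments and Vandermonde's determinant. *Journal of Graph Theory* 3:305–307.

Hahn, S.; Janhunen, T.; Kaminski, R.; Romero, J.; Rühling, N.; and Schaub, T. 2022. plingo: A system for probabilistic reasoning in clingo based on $\mathrm{LP}^{\mathrm{MLN}}$. arXiv:2206.11515.

Jaeger, M. 2015. Lower complexity bounds for lifted inference. *TPLP* 15(2). arXiv:1204.3255.

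Koponen, V., and Weitkämper, F. 2021. Asymptotic elimination of partially continuous aggregation functions in directed graphical models. arXiv:2106.10122.

Kuang, Q.; Kůla, V.; Kuželka, O.; Wang, Y.; and Wang, Y. 2025. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515.

Kuusisto, A., and Lutz, C. 2018. Weighted model counting beyond two-variable logic. In *LICS*. arXiv:1804.10185.

Kuželka, O. 2021. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR* 70. arXiv:2007.05619.

Lee, J., and Lifschitz, V. 2003. Loop formulas for disjunctive logic programs. In *ICLP*.

Lee, J., and Wang, Y. 2016. Weighted rules under the stable model semantics. In *KR*, 145–154.

Lee, J., and Yang, Z. 2017. $\mathrm{LP}^{\mathrm{MLN}}$, weak constraints, and P-log. In *AAAI*. arXiv:2506.12784.

Patel, V., and Regts, G. 2017. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing* 46(6).

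van Bremen, T., and Kuželka, O. 2020. Approximate weighted first-order model counting: Exploiting fast approximate model counters and symmetry. In *IJCAI*. arXiv:2001.05263.

Van den Broeck, G. 2011. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *NIPS*.

Van den Broeck, G.; Meert, W.; and Darwiche, A. 2014. Skolemization for weighted first-order model counting. In *KR*. arXiv:1312.5378.
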